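\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{enumerate}
\usepackage[final]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{defAlph}{Definition}
\renewcommand{\thedefAlph}{\Alph{defAlph}}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Exact Threshold for Extremal Indices\\ in Branching Processes with Markov Heredity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maxima of particle scores over the generations of a supercritical
Galton--Watson process without extinction and with finite offspring variance. Scores
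are functions of types, which children inherit independently through a stationary
Markov kernel. The kernel is only assumed to have an atomless invariant law and to
converge to it in the $L^2$ sense. We attach to the kernel an information rate $h$ and
compare it with the mean offspring number $\mu$. If $\ln\mu<h$, the maximum of every
score behaves like the maximum of independent scores of a positive fraction of the
generation. This fraction is an extremal index, possibly depending on the level, and
equals the reciprocal of the mean cluster size. If $\ln\mu\ge h$, the critical case
included, this fails for some score. In terms of the maximal correlation
$\lambda\in(0,1)$ between parent and child, the first case occurs when
$\mu\lambda^2<1$, and for reversible kernels under the weaker condition
$\ln\mu<\sigma\ln\frac{1+\sigma}{1-\sigma}$, $\sigma=\sqrt{1-\lambda^2}$. Both bounds
are best possible.
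\end{abstract}

\section{Introduction}

A stationary sequence with marginal distribution $F$ and partial maxima $M_n$ has
extremal index $\theta$ if for every $\tau>0$ there are levels $u_n$ with $n\bar
F(u_n)\to\tau$ and $\PP(M_n\le u_n)\to e^{-\theta\tau}$ \cite[Section~3.7]{LLR}. Here
$\bar F=1-F$. The maximum then behaves like that of $\theta n$ independent variables.
Lebedev \cite{Leb} extended this notion to the series scheme, where $M_n$ is the
maximum of a random number $\nu_n\stackrel{P}{\to}\infty$ of variables with a common
distribution $F_n$. We use the second of his two definitions.

\begin{defAlph}\label{defA}
The system has \emph{extremal index} $\theta$ if for every $s\in(0,1)$ one can find
levels $u_n(s)$ with $\EE F_n(u_n(s))^{\nu_n}\to s$ and $\PP(M_n\le u_n(s))-\EE
F_n(u_n(s))^{\theta\nu_n}\to0$.
\end{defAlph}

The application that calls for this definition is a biological population. The $n$th
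series consists of the scores of the $n$th generation of a branching process, and the
scores are dependent through heredity. Independent scores were studied in
\cite{AV,Pakes}. Two models with heredity are discussed in \cite[Section~4]{Leb}:
Gaussian scores with geometrically decaying correlations, and linear autoregression
with heavy tails. Max-linear heredity is treated in \cite{Leb19}. In both models of
\cite{Leb} the index is positive, however fast the population grows. This raises the
question of whether that is a general law and, if it is not, what decides the matter.

For a single Markov chain there is a general theory of maxima \cite{OB,Root}. For
Markov chains indexed by trees, general results are available on recurrence \cite{BP}
and on averages over generations \cite{Guy}. Large values and hitting times have been
studied for particular dynamics, for example autoregression \cite{BB} and random walk
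on the Hamming cube \cite{BZ}, and for reversible chains with branching rate equal to
the spectral gap \cite{Her}. Max-stable fields on trees are considered in \cite{HN}. We
are not aware of an earlier criterion for positivity of the extremal index that applies
to a general heredity kernel. Below we obtain a necessary and sufficient one.

Consider a Galton--Watson process $Z_n$, $Z_0=1$, whose offspring number $\zeta$
satisfies
$$
\zeta\ge1,\qquad \mu=\EE\zeta>1,\qquad b=\EE\zeta(\zeta-1)<\infty.
$$
Then $Z_n/\mu^n\to W$ in $L^2$, and $W>0$ a.s.\ \cite{AN}. We write $|v|$ for the
generation of a particle $v$. Each particle has a type $x_v$ in a standard Borel space
$E$. Let $Q$ be a Markov kernel on $E$ with an invariant probability $\pi$. Given the
family tree, the initial particle has type distribution $\pi$, and the children of a
particle of type $x$ receive independent types with distribution $Q(x,\cdot)$. We write
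$\pi(f)=\int f\,d\pi$, and all norms are those of $L^p(\pi)$. Throughout the paper we
assume that $\pi$ has no atoms and that $Q$ is \emph{regular}:
$$
\|Q^kf-\pi(f)\|_2\to0,\quad k\to\infty,\quad\mbox{for every }f\in L^2(\pi).
$$
Every aperiodic positive Harris recurrent chain is regular. Atoms can be removed by
adding to each type an independent label, uniform on $(0,1)$.

A \emph{score} is a measurable function $\varphi:E\to\mathbb R$ whose distribution $F$
under $\pi$ is continuous. Put $M_n=\max_{|v|=n}\varphi(x_v)$ and $\nu_n=Z_n$. The
first condition of Definition~\ref{defA} then means that
\begin{equation}\label{level}
\mu^n\bar F(u_n(s))\to\tau,\quad\mbox{where }\EE e^{-\tau W}=s.
\end{equation}

Let $X_j$, $j\in\mathbb Z$, be the stationary Markov chain with kernel $Q$. Sets
$A\subset E$ are always measurable with $\pi(A)>0$, and upper and lower limits as
$\pi(A)\to0$ are taken over all such sets.

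\begin{definition}\label{def1}
The \emph{information rate} $h\in[0,\infty]$ of $Q$ is the supremum of those $a\ge0$
for which
$$
\lim_{k\to\infty}\ \limsup_{\pi(A)\to0}\ \PP\bigl(Q^k(X_{-k},A)>e^{-ak}\bigm|X_0\in
A\bigr)=0.
$$
\end{definition}

Thus, if a particle has a rare property, its ancestor $k$ generations back typically
had a chance of at most about $e^{-hk}$ of producing this property along one given line
of descent. The form of the definition is borrowed from the inf-information rate of
\cite{VH}. The number $h$ depends neither on the score nor on the offspring law.

\begin{definition}\label{def2}
Let $N_k(A)$ be the number of particles of generation $k$ with types in $A$. Put
$$
\theta_k(A)=\frac{\PP(N_k(A)>0)}{\mu^k\pi(A)}=\frac1{\EE(N_k(A)\mid N_k(A)>0)}.
$$
The \emph{extremal index of the set} $A$ is $\theta(A)=\theta_{m(A)}(A)$, where $m(A)$
is the integer part of $\frac12\log_\mu(1/\pi(A))$.
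\end{definition}

So $1/\theta(A)$ is the mean size of a cluster of related particles with types in $A$.

Our main result is that the condition
\begin{equation}\label{crit}
\ln\mu<h
\end{equation}
decides the question above. If \eqref{crit} holds, then $\theta(A)$ is bounded away
from zero, and for every score
$$
\sup_{u:\,F(u)<1}\bigl|\PP(M_n\le u)-\EE F(u)^{\theta(\{\varphi>u\})Z_n}\bigr|\to0
$$
(Theorem~\ref{th3}). No assumption on the tail of $F$ is needed. The index may depend
on the level, as happens for the phantom distribution functions of \cite{OB}. An index
in the sense of Definition~\ref{defA} exists exactly when $\theta(\{\varphi>u\})$ has a
limit, and Example~\ref{ex1} shows that it need not. If \eqref{crit} fails, then for
some score $\PP(M_n\le u_n(s))\to1$ for all $s$ along a subsequence of generations
(Theorem~\ref{th4}). This includes the critical case $\ln\mu=h$.

The criterion leads to sharp conditions in terms of the maximal correlation $\lambda$
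between the types of a parent and a child (Theorem~\ref{th5}). For general kernels the
condition is $\mu\lambda^2<1$, which has the form of the Kesten--Stigum bound for
fluctuations of sums \cite{KS}. For reversible kernels the threshold for maxima lies
strictly beyond this bound.

Several tools come from earlier work. The use of moments of order close to one goes
back to the study of cascades and branching random walks \cite{KP,Big}, where entropy
is compared with the growth rate in the opposite direction. We use size-biased trees
\cite{LPP,BK}. The proof of Theorem~\ref{th4} adapts the idea that localization of a
directed polymer changes the exponential growth rate of its partition function
\cite{CH,CSY}. The function of $\lambda$ in the reversible threshold was found by
Gou\"ezel, Math\'eus and Maucourant \cite{GMM} as the sharp lower bound for the entropy
of a symmetric random walk on a group.

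Section~\ref{sec2} contains basic properties of $h$ and $\theta_k(A)$.
Sections~\ref{sec3} and~\ref{sec4} treat the two sides of the threshold. Applications
to models with bounded correlation are given in Section~\ref{sec5}, and to
autoregressive models in Section~\ref{sec6}.

\section{Basic Properties of the Information Rate}\label{sec2}

Let $w\ge0$ be a bounded function on $E$ with $\pi(w)>0$. We call it \emph{$\delta$-rare}
if $\pi(w>0)\le\delta$. Let $\PP_w$ be the law of the stationary chain weighted by
$w(X_0)/\pi(w)$, and put
$$
R_j=\frac{Q^jw(X_{-j})}{w(X_0)},\quad j\ge0.
$$
Under $\PP_w$ the variable $X_{-j}$ has density $Q^jw/\pi(w)$ with respect to $\pi$, so
$R_j>0$ a.s. By the Markov property at time $-i$,
\begin{equation}\label{ratio}
\EE_w\frac{R_j}{R_i}=\frac{\EE\bigl(Q^jw(X_{-j});\,Q^iw(X_{-i})>0\bigr)}{\pi(w)}\le1,
\quad 0\le i\le j.
\end{equation}
In particular, $\EE_wR_j\le1$. For $w=1_A$ we write $\PP_A$. The probability in
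Definition~\ref{def1} is $\PP_A(R_k>e^{-ak})$.

\begin{property}\label{pr1}
Suppose that $\PP_A(R_k>y)\le\eta$ whenever $\pi(A)\le\delta$. Then
$\PP_w(R_k>z)\le\eta+y/z$ for all $\delta$-rare $w$ and all $z>0$.
\end{property}

\begin{proof}
Under $\PP_w$, choose $t$ uniformly on $(0,w(X_0))$ and put $A_t=\{w>t\}$. Given $t$,
the chain has law $\PP_{A_t}$. Hence $\PP_w(Q^k(X_{-k},A_t)>y)\le\eta$. The pair
$(X_{-k},t)$ has density $Q^k(x,A_t)/\pi(w)$ with respect to $\pi(dx)\,dt$, and $R_k>z$
implies $t<Q^kw(X_{-k})/z$. Therefore
$$
\PP_w\bigl(R_k>z,\ Q^k(X_{-k},A_t)\le y\bigr)\le\frac{y}{\pi(w)}\int\frac{Q^kw}{z}\,d\pi
=\frac yz.
$$
Adding the two bounds gives the claim.
\end{proof}

For $a>0$, say that condition $L(a)$ holds if there are $p\in(1,2]$ and $C<\infty$ such
that
$$
\|Q^jf\|_p^p\le C\bigl(e^{-(p-1)aj}\|f\|_p^p+\|f\|_1^p\bigr)
$$
for all $j\ge0$ and all bounded $f\ge0$. For $f=1_A$ this reads
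\begin{equation}\label{mom}
\EE_AR_j^{p-1}=\frac{\|Q^j1_A\|_p^p}{\pi(A)}\le C\bigl(e^{-(p-1)aj}+\pi(A)^{p-1}\bigr).
\end{equation}

\begin{property}\label{pr2}
\strut
\begin{enumerate}[\rm(a)]
\item Condition $L(a)$ implies $h\ge a$.
\item Suppose that for some $k\ge1$, $\delta>0$, $s\in(0,1)$ and $a_1>0$ we have
$\EE_wR_k^s\le e^{-sa_1k}$ for all $\delta$-rare $w$. Then $L(a)$ holds for all
$a\in(0,a_1)$.
\item Condition $L(a)$ holds for all $a\in(0,h)$.
\end{enumerate}
\end{property}

\begin{proof}
(a) This follows from \eqref{mom} and Markov's inequality.

(b) Choose $p\in(1,2]$ with $s'=(p-1)/p\le s$ and $a_1/p\ge a$. Let $f$ be
$\delta$-rare, and put $w=f^p$. Using Jensen's inequality twice, we get
$$
\begin{aligned}
\|Q^kf\|_p^p&=\EE f(X_0)(Q^kf(X_{-k}))^{p-1}\le\EE f(X_0)(Q^kw(X_{-k}))^{s'}\\
&=\pi(w)\EE_wR_k^{s'}\le e^{-s'a_1k}\|f\|_p^p\le r^p\|f\|_p^p,
\end{aligned}
$$
where $r=e^{-(p-1)ak/p}<1$. For an arbitrary bounded $f\ge0$, the restriction of $f$ to
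$\{f>\|f\|_1/\delta\}$ is $\delta$-rare or vanishes a.e. Hence
$\|Q^kf\|_p\le r\|f\|_p+\|f\|_1/\delta$. Since $Q$ preserves integrals, iteration gives
$$
\|Q^{ik}f\|_p\le r^i\|f\|_p+\frac{\|f\|_1}{\delta(1-r)},\quad i\ge0.
$$
As $Q$ is a contraction of $L^p$, condition $L(a)$ follows.

(c) Take $a<a_1<a_2<a_3<h$ and $\eta>0$ with $(1-\eta)a_2>a_1$. Apply
Definition~\ref{def1} and Property~\ref{pr1} with $y=e^{-a_3k}$, $z=e^{-a_2k}$. For
every large $k$ there is $\delta>0$ such that $\beta=\PP_w(R_k>e^{-a_2k})\le\eta$ for
all $\delta$-rare $w$. Fix such a $k$ with $(1-\eta)a_2k-1>a_1k$. By H\"older's
inequality and $\EE_wR_k\le1$,
$$
\EE_wR_k^s\le(1-\beta)e^{-sa_2k}+\beta^{1-s}
=1-s\Bigl((1-\beta)a_2k-\beta\ln\frac1\beta\Bigr)+O(s^2),\quad s\to0,
$$
uniformly in $\beta\in[0,1]$. Since $\beta\ln(1/\beta)<1$, the right-hand side is at
most $1-sa_1k\le e^{-sa_1k}$ for small $s$. It remains to apply (b).
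\end{proof}

Let $\lambda_k=\sup\{\|Q^kf\|_2:\pi(f)=0,\ \|f\|_2=1\}$. This is the maximal
correlation between $X_0$ and $X_k$.

\begin{property}\label{pr3}
If $h>0$, then $\lambda_k\to0$.
\end{property}

\begin{proof}
Under $\PP_A$ we have $R_k\le1$. So by Definition~\ref{def1} there are $k$ and
$\delta$ such that $\|Q^k1_A\|_2^2=\pi(A)\EE_AR_k\le\pi(A)/2$ for $\pi(A)\le\delta$.
Consider the self-adjoint Markov operator
$$
G=\sum_{j\ge k}2^{k-1-j}(Q^j)^*Q^j,\qquad 0\le G\le I,
$$
and put $\partial(A)=\langle1_A,(I-G)1_A\rangle=\langle1_A,G1_{E\setminus A}\rangle$.
Then $\partial(A\cap B)\le\partial(A)+\partial(B)$, and $\partial(A)\ge\pi(A)/2$ for
$\pi(A)\le\delta$. If $Gf=f$, then $\|Q^jf\|_2=\|f\|_2$ for all $j$, so $f$ is constant
by regularity.

Suppose that $\partial(A_n)/\pi(A_n)\to0$ with $\pi(A_n)\le1/2$. Then eventually
$\pi(A_n)>\delta$, and $\|(I-G)1_{A_n}\|_2^2\le\partial(A_n)\to0$. Along a subsequence,
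$1_{A_n}$ therefore converges weakly to a constant $\alpha\in[\delta,1/2]$. Fix $r$
with $\alpha^r<\delta$. Choosing $n_1,\ldots,n_r$ large one after another, we obtain a
set $B=A_{n_1}\cap\ldots\cap A_{n_r}$ with $\pi(B)$ arbitrarily close to $\alpha^r$ and
$\partial(B)$ arbitrarily small. This contradicts $\partial(B)\ge\pi(B)/2$.

Hence $\inf\{\partial(A)/\pi(A):\pi(A)\le1/2\}>0$. By the Cheeger inequality for
reversible kernels \cite{LS}, this implies $\langle f,Gf\rangle\le(1-\gamma)\|f\|_2^2$
for some $\gamma>0$ and all $f$ with $\pi(f)=0$. Since $\|Q^jf\|_2$ is nonincreasing,
$(1-2^{k-1-j})\lambda_j^2\le1-\gamma$ for $j\ge k$. So $\lambda_j<1$ for some $j$, and
the claim follows from $\lambda_{i+j}\le\lambda_i\lambda_j$.
\end{proof}

We now relate the chain to the population. Let $q_j(x)$ be the probability that
$N_j(A)>0$ when the initial type is $x$. Put $g(t)=1-\EE(1-t)^\zeta$ and
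$p_2=\PP(\zeta\ge2)>0$. Then
\begin{equation}\label{rec}
q_0=1_A,\qquad q_{j+1}=g(Qq_j),\qquad p_2t^2\le\mu t-g(t)\le bt^2,\quad t\in[0,1].
\end{equation}
In particular, $q_j\le\mu^jQ^j1_A$, and $\theta_j(A)=\pi(q_j)/(\mu^j\pi(A))$ is
nonincreasing in $j$, with $\theta_0(A)=1$.

Given $w$ and $k$, define a law $\PP^*$ of the first $k$ generations together with a
marked particle of generation $k$ by
$$
\EE^*\Phi=\frac1{\mu^k\pi(w)}\,\EE\sum_{|v|=k}w(x_v)\Phi(\cdot,v).
$$
This is the usual size-biased tree \cite{LPP,BK}. Under $\PP^*$ the types
$X=(X_{-k},\ldots,X_0)$ on the ancestral line of the marked particle have law $\PP_w$.
Each ancestor has a size-biased number of children, independent of $X$, hence on average
$b/\mu$ children off the line. These children receive their types and reproduce in the
ordinary way. Consequently,
\begin{equation}\label{spine}
\EE^*\Bigl(\sum_{|v|=k}w(x_v)\Bigm|X\Bigr)=w(X_0)\Bigl(1+\frac b{\mu^2}S_k\Bigr),\qquad
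S_k=\sum_{j=1}^k\mu^jR_j.
\end{equation}

\begin{property}\label{pr4}
For all $A$, $k$ and $\delta>0$,
$$
\EE_A\frac1{1+bS_k/\mu^2}\le\theta_k(A)\le\delta+\EE_Ae^{-\delta p_2S_k/\mu^2}.
$$
\end{property}

\begin{proof}
With $w=1_A$ we have $\theta_k(A)=\EE^*(1/N_k(A))$. The lower bound follows from
\eqref{spine} and Jensen's inequality.

Put $m_j=\mu^jQ^j1_A$ and $\chi_j=q_j/(\mu Qq_{j-1})$ on $\{m_j>0\}$. By \eqref{rec},
$\chi_j\le\exp\{-p_2q_j/\mu^2\}$. Under $\PP_A$, the transition from $X_{-j}=x$ to
$X_{-j+1}$ has kernel $\mu Q(x,dy)m_{j-1}(y)/m_j(x)$. Hence
$$
Y_j=\frac{q_j(X_{-j})}{m_j(X_{-j})}\prod_{i=j+1}^k\chi_i(X_{-i}),\quad j=k,k-1,\ldots,0,
$$
is a martingale with mean $\theta_k(A)$. Stop it when it first becomes at most
$\delta$. If this never happens, then $q_j(X_{-j})>\delta\mu^jR_j$ for all $j$, and so
$Y_0\le\exp\{-\delta p_2S_k/\mu^2\}$. Optional stopping gives the upper bound.
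\end{proof}

We add a few comments. Property~\ref{pr2} turns the qualitative statement of
Definition~\ref{def1} into an exponential $L^p$ bound, with no loss in the rate.
Property~\ref{pr3} is a variant of the spectral gap criteria of Miclo \cite{Mic} and
Wang \cite{Wang}; intersecting almost invariant sets is a device from ergodic theory
\cite{JS}. Property~\ref{pr4} gives a criterion for an individual score. By
\eqref{level}, the score has extremal index zero if and only if, for every $s$,
$S_n\to\infty$ in probability under $\PP_{A_n}$, where $A_n=\{\varphi>u_n(s)\}$.

\section{Extremal Indices below the Threshold}\label{sec3}

\begin{theorem}\label{th3}
Let $\ln\mu<h$. Then $\inf_A\theta(A)>0$ and
$$
\sup_A\bigl|\PP(N_n(A)=0)-\EE(1-\pi(A))^{\theta(A)Z_n}\bigr|\to0,\quad n\to\infty.
$$
\end{theorem}

\begin{proof}
Choose $a\in(\ln\mu,h)$ and take $p$ from condition $L(a)$, which holds by
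Property~\ref{pr2}. Put $\rho=(\mu e^{-a})^{p-1}<1$ and $\eps=\pi(A)$. The constants
$C$ below do not depend on $A$. By \eqref{mom},
\begin{equation}\label{qp}
\frac{\pi(q_j^p)}{\mu^j\eps}\le\EE_A(\mu^jR_j)^{p-1}\le
C\bigl(\rho^j+(\mu^j\eps)^{p-1}\bigr).
\end{equation}
Since $p-1\le1$, summation gives $\EE_AS_k^{p-1}\le C$ whenever $\mu^k\eps\le1$. By
Markov's inequality and Property~\ref{pr4}, $\theta(A)\ge c>0$ for all $A$.

Next, \eqref{rec} and $(Qq_j)^2\le Q(q_j^p)$ give
$$
\theta_j(A)-\theta_{j+1}(A)=\frac{\pi(\mu Qq_j-g(Qq_j))}{\mu^{j+1}\eps}\le
\frac{b\,\pi(q_j^p)}{\mu^{j+1}\eps}.
$$
Together with \eqref{qp} this yields
\begin{equation}\label{flat}
0\le\theta_j(A)-\theta_l(A)\le C\bigl(\rho^j+(\mu^l\eps)^{p-1}\bigr),\quad j\le l.
\end{equation}

By passing to subsequences, it suffices to prove the convergence for sets $A_n$ such
that $\tau_n=\mu^n\pi(A_n)$ has a limit $\tau\in[0,\infty]$. If $\tau=0$, both terms in
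the statement lie in $[1-\tau_n,1]$, and we are done.

Let $0<\tau<\infty$. Put $k=[\sqrt n]$ and $f_n=\mu^kq_{n-k}$, where $q_j$ refers to
$A_n$. By \eqref{qp},
$$
\|f_n\|_p^p\le C\tau_n\bigl(\mu^{k(p-1)}\rho^{n-k}+\tau_n^{p-1}\bigr)=O(1).
$$
By \eqref{flat} with $j=m(A_n)=n/2+O(1)$ and $l=n-k$,
$$
\pi(f_n)=\tau_n\theta_{n-k}(A_n)=\tau\theta(A_n)+o(1).
$$
For a bounded $f$ with $\pi(f)=0$, group the pairs of particles according to their last
common ancestor. This gives
$$
\EE\Bigl(\mu^{-k}\sum_{|v|=k}f(x_v)\Bigr)^2=\mu^{-k}\|f\|_2^2+
b\sum_{j=1}^k\mu^{j-k-2}\|Q^jf\|_2^2.
$$
By Property~\ref{pr3}, this is $o(1)\|f\|_2^2$ uniformly in $f$. Apply it to the
centered truncation $\min\{f_n,L\}$. The remainder of $f_n$ has $L^1$ norm at most
$L^{1-p}\|f_n\|_p^p$. Letting $n\to\infty$ and then $L\to\infty$, we find that
$\mu^{-k}\sum_{|v|=k}(f_n(x_v)-\pi(f_n))\to0$ in $L^1$. Thus
$$
\sum_{|v|=k}q_{n-k}(x_v)-\tau\theta(A_n)W\to0\quad\mbox{in }L^1.
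$$
By the branching property, $\PP(N_n(A_n)=0)=\EE\prod_{|v|=k}(1-q_{n-k}(x_v))$. The
product differs from $\exp\{-\sum q_{n-k}(x_v)\}$ by at most $\sum q_{n-k}(x_v)^p$,
whose mean is $\mu^{k(1-p)}\|f_n\|_p^p\to0$. Therefore
\begin{equation}\label{cox}
\PP(N_n(A_n)=0)=\EE e^{-\tau\theta(A_n)W}+o(1).
\end{equation}
Since $\pi(A_n)Z_n\to\tau W$ in probability, $\EE(1-\pi(A_n))^{\theta(A_n)Z_n}$ has the
same form.

Finally, let $\tau=\infty$. For any $t>0$ and large $n$, the set $A_n$ has a subset of
measure $t\mu^{-n}$. By \eqref{cox}, $\limsup\PP(N_n(A_n)=0)\le\EE e^{-ctW}$, which tends
to zero as $t\to\infty$. The second term is at most $\EE e^{-c\pi(A_n)Z_n}$ and also
tends to zero.
\end{proof}

\begin{corollary}\label{cor3}
Let $\ln\mu<h$.
\begin{enumerate}[\rm(1)]
\item Let $\varphi$ be a score and $A_u=\{\varphi>u\}$. The extremal index in the sense
of Definition~\ref{defA} exists if and only if $\theta(A_u)$ converges as
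$F(u)\uparrow1$. It then equals the limit and is positive. In particular, if
$\theta_k(A_u)\to\theta_k$ for every $k$, the index exists and equals $\lim_k\theta_k$.
\item If $\mu^n\pi(A_n)\to\tau\in(0,\infty)$, then for $z\in[0,1]$
$$
\EE z^{N_n(A_n)}-\EE\exp\{-\tau\theta(A_n)W(1-G_n(z))\}\to0,
$$
where $G_n$ is the generating function of $N_{m(A_n)}(A_n)$ conditioned to be positive.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) If $\theta(A_u)\to\theta$, then $\theta$ is the index by \eqref{level} and
\eqref{cox}. Conversely, let $\theta$ be the index. Changing the level from $u$ to $u'$
changes $\PP(M_n\le u)$ by at most $\mu^n|\bar F(u)-\bar F(u')|$. So $\PP(M_n\le
u_n)\to\EE e^{-\theta\tau W}$ along any subsequence on which $\mu^n\bar
F(u_n)\to\tau\in(0,\infty)$, and \eqref{cox} gives $\theta(A_{u_n})\to\theta$. Every
sequence of levels with $F(u)\uparrow1$ has a subsequence of this form, with
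$\tau\in[1,\mu]$. For the last assertion, note that
$\limsup_{\pi(A)\to0}|\theta(A)-\theta_k(A)|\le C\rho^k$ by \eqref{flat}.

(2) The functions $x\mapsto1-\EE(z^{N_j(A)}\mid\mbox{initial type }x)$ satisfy the
recursion in \eqref{rec}, start from $(1-z)1_A$, and are at most $q_j$. The proofs of
\eqref{flat} and \eqref{cox} apply to them word for word, with $\theta(A_n)$ replaced by
$\theta(A_n)(1-G_n(z))$.
\end{proof}

Part (2) says that the exceedances form a mixed Poisson number of independent clusters
of mean size $1/\theta(A_n)$. Under \eqref{crit}, this confirms the picture of clusters
of related particles suggested in \cite[Section~4]{Leb}.

\section{Degeneration at and above the Threshold}\label{sec4}

Put $\theta_*=\inf_k\liminf_{\pi(A)\to0}\theta_k(A)$. The main task of this section is
to show that $\theta_*>0$ forces the strict inequality \eqref{crit}. Definition~\ref{def1}
only provides sets for which the rate $h$ is seen with a possibly tiny probability. We
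first construct weights for which it is seen with probability close to one.

\begin{lemma}\label{lem1}
Let $h<\infty$ and $0<\delta_k\le e^{-hk}$. There are $\delta_k$-rare functions $w_k$
such that, under $\PP_{w_k}$, as $k\to\infty$,
$$
\frac1k\max_{0\le j\le k}(\ln R_j+hj)\stackrel{P}{\to}0,\qquad
\frac1k\ln R_k\stackrel{P}{\to}-h.
$$
\end{lemma}

\begin{proof}
We claim that the first relation holds for any choice of $\delta_k$-rare $w_k$. The
maximum is nonnegative, because $R_0=1$. For $h=0$ the claim follows from
$\EE_wR_j\le1$ and Markov's inequality. Let $h>0$, fix $\eps\in(0,h)$, and put
$a=h-\eps$. By \eqref{mom}, for $\pi(A)\le\delta_k$ and $j\le k$,
$$
\PP_A(R_j>e^{-aj+\eps k})\le2Ce^{-(p-1)\eps k}.
$$
By Property~\ref{pr1},
$$
\PP_{w_k}(R_j>e^{-hj+3\eps k})\le\PP_{w_k}(R_j>e^{-aj+2\eps k})\le
2Ce^{-(p-1)\eps k}+e^{-\eps k}.
$$
Summing over $j\le k$ proves the claim.

Now use Property~\ref{pr2}(a),(b) with $s=1/k$, $k\ge2$, and $a_1=h+1/k$. The
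hypothesis of (b) must fail, since it would give $h\ge a_1$. So there is a
$\delta_k$-rare $w_k$ for which $V_k=e^hR_k^{1/k}$ has mean greater than $e^{-1/k}$.
Moreover, $\EE_{w_k}V_k^2\le e^{2h}$. By the first relation, $(V_k-1)_+\to0$ in
probability, and hence in mean. Then also
$\EE_{w_k}(1-V_k)_+=1-\EE_{w_k}V_k+\EE_{w_k}(V_k-1)_+\to0$. Thus $V_k\to1$ in
probability, which is the second relation.
\end{proof}

\begin{lemma}\label{lem2}
For every $\gamma\in(0,1]$ and $l\ge1$ there is $\gamma'>0$, depending only on $\gamma$,
$l$ and the law of $\zeta$, with the following property. Start the population from
finitely many particles of arbitrary fixed types. Let $N$ be the number of their
descendants $l$ generations later with types in a given set $B$. If
$\PP(N\ge1)\ge\gamma$, then $\PP(N\ge2^l)\ge\gamma'$.
\end{lemma}

\begin{proof}
Let $r_j(x)$ be the probability that $N_j(B)\ge2^j$ for a single initial particle of
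type $x$. Looking at its first two children, we get $r_{j+1}\ge p_2(Qr_j)^2$. By
induction and Jensen's inequality, $r_l\ge p_2^{K-1}(Q^l1_B)^K$, where $K=2^l$.

Let $\alpha_i$ be the probability that the $i$th initial particle contributes to $N$.
Then $\sum\alpha_i\ge\gamma$. If $\alpha_i\ge\gamma/(2K)$ for a particle of type $x$,
then $Q^l(x,B)\ge\gamma/(2K\mu^l)$, and the bound on $r_l$ suffices. Otherwise we can
successively form $K$ disjoint groups of particles, each with $\sum\alpha_i$ in
$[\gamma/(2K),\gamma/K)$. By independence, all the groups contribute to $N$ with
probability at least $(1-e^{-\gamma/(2K)})^K$.
\end{proof}

\begin{theorem}\label{th4}
Let $\ln\mu\ge h$. Then $\theta_*=0$, and there exist a score and a sequence
$n_i\to\infty$ such that $Z_{n_i}\bar F(M_{n_i})\stackrel{P}{\to}\infty$ and
$$
\PP(M_{n_i}\le u_{n_i}(s))\to1\quad\mbox{for all }s\in(0,1).
$$
In particular, this score has no positive extremal index.
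\end{theorem}

\begin{proof}
Suppose that $\theta_*>0$. Choose $\delta_k\le\exp\{-k^2-hk\}$ such that
$\theta_k(A)\ge\theta_*/2$ whenever $\pi(A)\le\delta_k^{1/4}$. The same bound then holds
for $\theta_i(A)$, $i\le k$. So for every $\delta_k^{1/4}$-rare $f$ and $i\le k$,
\begin{equation}\label{max}
\EE\max_{|v|=i}f(x_v)=\int_0^\infty\PP(N_i(\{f>t\})>0)\,dt\ge\frac{\theta_*}2\mu^i\pi(f).
\end{equation}
Take $w=w_k$ from Lemma~\ref{lem1}, normalized by $\pi(w)=1$. Give a particle $v$ of
generation $i\le k$ the weight $y_v=\mu^{-i}Q^{k-i}w(x_v)$, and put
$$
T_i=\sum_{|v|=i}y_v,\qquad D_i=\max_{|v|=i}y_v.
$$
Let $\mathcal F_i$ be generated by the population up to generation $i$. Then $T_i$ is a
martingale with mean one, and it is the density of $\PP^*$ with respect to $\PP$ on
$\mathcal F_i$. We derive two incompatible estimates for $T_k/T_0$ under $\PP^*$.

\smallskip
\emph{Step 1: the growth is subexponential.} Under $\PP^*$ we have $T_0=w(X_0)R_k$. By
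\eqref{spine},
$$
\EE^*\Bigl(\frac{T_k}{T_0}\Bigm|X\Bigr)\le
\Bigl(1+\frac b{\mu^2}\Bigr)\sum_{j=0}^k\frac{\mu^jR_j}{\mu^kR_k}.
$$
Fix $\eps>0$. By Lemma~\ref{lem1}, with probability tending to one, each term of the sum
is at most $\exp\{(j-k)(\ln\mu-h)+\eps k/2\}\le e^{\eps k/2}$. Here we have used
$\ln\mu\ge h$. By Markov's inequality conditionally on $X$,
\begin{equation}\label{sub}
\PP^*(T_k/T_0>e^{\eps k})\to0\quad\mbox{for every }\eps>0.
\end{equation}

\emph{Step 2: the weights are localized in every generation.} Write $\delta=\delta_k$,
$j=k-i$, and $B=\{Q^jw\ge\delta^{-1/4}\}$. Then $\pi(B)\le\delta^{1/4}$, and
$$
\begin{aligned}
\pi(1_{E\setminus B}Q^jw)&=\PP_w(w(X_0)R_j<\delta^{-1/4})\\
&\le\PP_w(w(X_0)<\delta^{-1/2})+\PP_w(R_k<\delta^{1/8})+\PP_w(R_k/R_j>\delta^{-1/8}).
\end{aligned}
$$
The first term is at most $\delta^{1/2}$, since $w$ is $\delta$-rare. The second tends
to zero by Lemma~\ref{lem1}, since $\delta\le e^{-k^2}$. The third is at most
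$\delta^{1/8}$ by \eqref{ratio}. These bounds are uniform in $j$. Applying \eqref{max}
to $f=1_BQ^jw$, we obtain for large $k$
\begin{equation}\label{loc}
\EE D_i\ge c:=\theta_*/3,\quad 0\le i\le k.
\end{equation}

\emph{Step 3: localization forces fluctuations.} Fix $l$ with $2^l\ge32/c$. For $i\le
k-l$, on the event $T_i>0$, put $Y=T_{i+l}/T_i$, $D=D_{i+l}/T_i\le Y$, and
$$
H_i=1-\EE(\sqrt Y\mid\mathcal F_i)=\tfrac12\EE\bigl((\sqrt Y-1)^2\bigm|\mathcal F_i\bigr)\in[0,1].
$$
Since $(\sqrt Y-1)^2\ge Y/4$ for $Y\ge4$, we have $\EE(Y;Y\ge4\mid\mathcal F_i)\le8H_i$.

The variable $L_i=\EE(D\mid\mathcal F_i)$ is at most one, and $\EE^*L_i=\EE D_{i+l}\ge
c$ by \eqref{loc}. Hence $\PP^*(L_i\ge c/2)\ge c/2$. On this event
$$
\frac c2\le\frac c8+4\PP(D>c/8\mid\mathcal F_i)+8H_i.
$$
So either $H_i\ge c/64$, or $\PP(D>c/8\mid\mathcal F_i)\ge c/16$. In the second case
apply Lemma~\ref{lem2}, conditionally on $\mathcal F_i$, with $\gamma=c/16$. With
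conditional probability at least $\gamma'$, generation $i+l$ contains $2^l$ particles of
weight greater than $cT_i/8$, and then $Y\ge4$. This gives $H_i\ge\gamma'/2$. Combining
the two cases,
$$
\EE^*H_i\ge c_1:=\frac c2\min\Bigl\{\frac c{64},\frac{\gamma'}2\Bigr\}>0,
$$
where $c_1$ depends on neither $i$ nor $k$.

\smallskip
\emph{Step 4: fluctuations force exponential growth.} Let $k$ be a multiple of $l$, and
put $H=H_0+H_l+\ldots+H_{k-l}$ and $\eps=c_1/(2l)$. Since $H\le k/l$ and
$\EE^*H\ge2\eps k$, we have $\PP^*(H\ge\eps k)\ge c_1/2$. On the other hand,
$$
\EE^*(Y^{-1/2}\mid\mathcal F_i)=\EE(\sqrt Y\mid\mathcal F_i)\le e^{-H_i},
$$
and successive conditioning gives $\EE^*\bigl(e^H\sqrt{T_0/T_k}\bigr)\le1$. Hence
$$
\PP^*(H\ge\eps k,\ T_k/T_0\le e^{\eps k})\le e^{-\eps k/2}.
$$
Therefore $\PP^*(T_k/T_0>e^{\eps k})\ge c_1/2-o(1)$, which contradicts \eqref{sub}. We
conclude that $\theta_*=0$.

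\smallskip
\emph{Step 5: construction of the score.} Since $\theta_*=0$, we can choose integers
$k_i\ge1$ and sets $B_i$, $i\ge1$, with
$$
\theta_{k_i}(B_i)\le i^{-2},\qquad\pi(B_i)\le\mu^{-k_i},\qquad
\pi(B_{i+1})\le\frac{\pi(B_i)}{2i^2}.
$$
Put $A_i=\bigcup_{j\ge i}B_j$, and let $n_i$ be the least integer with
$\mu^{n_i}\pi(B_i)\ge i$. Then $n_i\ge k_i$, and
$$
\PP(N_{n_i}(A_i)>0)\le\mu^{n_i}\Bigl(\theta_{k_i}(B_i)\pi(B_i)+\sum_{j>i}\pi(B_j)\Bigr)
\le\frac{2\mu}i.
$$
As $\pi$ has no atoms, there is a uniformly distributed function $U:E\to(0,1)$. Put
$\varphi=U+\sum_i1_{A_i}$, redefined as zero on the null set where the sum is infinite.
This function has a continuous distribution, and $\{\varphi>i\}=A_i$ up to a null set.
Thus $\PP(M_{n_i}\le i)\to1$, while $\mu^{n_i}\bar F(i)\ge i$. Both assertions now follow
from $W>0$ and \eqref{level}.
\end{proof}

\begin{corollary}\label{cor4}
The following statements are equivalent:
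\begin{enumerate}[\rm(a)]
\item $\ln\mu<h$;
\item $\inf_A\theta(A)>0$;
\item for every score, the sequence $Z_n\bar F(M_n)$ is bounded in probability, as it is
for independent scores.
\end{enumerate}
\end{corollary}

\begin{proof}
If (a) holds, then Theorem~\ref{th3} gives (b). By \eqref{cox}, $\limsup\PP(\mu^n\bar
F(M_n)>\tau)\le\EE e^{-c\tau W}$ with $c=\inf_A\theta(A)$, which gives (c). If (a)
fails, then Theorem~\ref{th4} shows that (c) fails and $\theta_*=0$. Since
$\theta(A)\le\theta_k(A)$ for small $\pi(A)$, (b) fails too.
\end{proof}

\section{Applications to Models with Bounded Correlation}\label{sec5}

A natural measure of the strength of heredity is the maximal correlation $\lambda_1$
between a parent and a child. If $\lambda_1<1$, the kernel is automatically regular.

\begin{theorem}\label{th5}
Let $\lambda_1\le\lambda$, where $\lambda\in(0,1)$, and put $\sigma=\sqrt{1-\lambda^2}$.
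\begin{enumerate}[\rm(1)]
\item We have $h\ge2\ln(1/\lambda)$. Thus \eqref{crit} holds if $\mu\lambda^2<1$.
\item If $Q$ is reversible with respect to $\pi$, then
$h\ge\sigma\ln\frac{1+\sigma}{1-\sigma}$. Thus \eqref{crit} holds if
$$
\mu<\Bigl(\frac{1+\sigma}{1-\sigma}\Bigr)^\sigma.
$$
\end{enumerate}
For every $\lambda\in(0,1)$, each of the two bounds on $h$ is attained.
\end{theorem}

\begin{proof}
(1) We have $\|Q^jf\|_2^2\le\lambda^{2j}\|f\|_2^2+\|f\|_1^2$. Apply
Property~\ref{pr2}(a).

(2) Define $t_0>0$ by $\cosh t_0=1/\lambda$, so that $\tanh t_0=\sigma$. Let $p\in(1,2)$
and $\gamma=2/p-1\in(0,1)$. The ratio $\gamma\sinh\gamma t/\sinh t$ is less than one and
decreases in $t>0$. So $\cosh\gamma t$ is a concave function of $\cosh t$, and its
tangent at $t_0$ gives
$$
\cosh\gamma t\le c_1\cosh t+c_2,\quad t\in\mathbb R,
$$
with equality at $t_0$. Here $c_1<1$, and $t=0$ shows that $c_2>0$. Substitute
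$e^{2t}=(x/y)^p$ and multiply by $2(xy)^{p/2}$ to get
$$
xy^{p-1}+x^{p-1}y\le c_1(x^p+y^p)+2c_2(xy)^{p/2},\quad x,y\ge0.
$$
Take $x=f(X_0)$ and $y=f(X_1)$, where $f\ge0$ is bounded. By reversibility, the two
terms on the left have the same mean. Also, $\langle Qf^{p/2},f^{p/2}\rangle\le
\lambda\|f\|_p^p+\pi(f^{p/2})^2$ and $\pi(f^{p/2})^2\le\|f\|_1^p$. Hence
\begin{equation}\label{sv}
\langle Qf,f^{p-1}\rangle\le r\|f\|_p^p+c_2\|f\|_1^p,\qquad
r=c_1+c_2\lambda=\frac{\cosh\gamma t_0}{\cosh t_0}<1.
\end{equation}

Fix $z\in(r,1)$ and $k$. Put $f=\sum_{j=0}^kz^{-j}Q^j1_A$ and $\eps=\pi(A)$. Then $zf\le
z1_A+Qf$. Multiply by $f^{p-1}$ and integrate. By H\"older's inequality and \eqref{sv},
$$
(z-r)\|f\|_p^p\le z\eps^{1/p}\|f\|_p^{p-1}+c_2\|f\|_1^p.
$$
As $\eps\to0$, the last term is $O(\eps^p)$, whereas $\|f\|_p^p\ge\eps$. So
$\limsup\|f\|_p\,\eps^{-1/p}\le z/(z-r)$. Since $Q^k1_A\le z^kf$, we obtain
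$$
\limsup_{\pi(A)\to0}\EE_AR_k^{p-1}\le\Bigl(\frac z{z-r}\Bigr)^pz^{pk}.
$$
By Markov's inequality, $h\ge\frac p{p-1}\ln\frac1z$. Letting $z\downarrow r$ gives
$$
h\ge\frac2{1-\gamma}(\ln\cosh t_0-\ln\cosh\gamma t_0).
$$
As $p\downarrow1$, the right-hand side tends to $2t_0\tanh
t_0=\sigma\ln\frac{1+\sigma}{1-\sigma}$.

The bounds are attained in the next two examples.
\end{proof}

In both examples the type is a pair $(i,U)$, where $i\ge0$ is an integer and $U$ is a
uniform label drawn afresh for each particle. The label affects neither $\lambda_1$ nor
reversibility.

\begin{example}\label{ex1} \textbf{Success runs.}
A child of a particle in state $i$ is in state $i+1$ with probability $r\in(0,1)$, and
in state $0$ otherwise. Here $\pi(i)=(1-r)r^i$ and $Qf(i)=rf(i+1)+(1-r)f(0)$. Hence
$$
{\rm Var}_\pi\,Qf=r^2\,{\rm Var}_\pi(f\mid i\ge1)\le r\,{\rm Var}_\pi f,
$$
and we may take $\lambda=\sqrt r$. For $A=\{i\ge m\}$ with $m\ge k$ we have $R_k=r^k$
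under $\PP_A$, so $h\le\ln(1/r)$. Thus $h=2\ln(1/\lambda)$.

The transition is visible for the score $\varphi=i+U$. Let $Z_k'$ be the Galton--Watson
process in which each child is retained with probability $r$, and put
$s_k(z)=1-\EE(1-z)^{Z_k'}$. For $u=m+1-z$ with $z\in(0,1]$ and $m\ge k$, conditioning on
the initial state gives
$$
\theta_k(\{\varphi>u\})=\frac{rs_k(1)+(1-r)s_k(z)}{(\mu r)^k(r+(1-r)z)}.
$$
If $\mu r\ge1$, this tends to zero uniformly in $z$ as $k\to\infty$ (for $\mu r=1$,
because $Z_k'$ dies out). The extremal index is then zero. If $\mu r<1$, the
Kolmogorov and Yaglom theorems \cite[ch.~I]{AN} give $s_k(z)/(\mu r)^k\to
K(1-\EE(1-z)^Y)$, where $K>0$ and $Y\ge1$ has the Yaglom law. This law is
quasi-stationary and $\PP(Z_1'\ge2)>0$, so $\PP(Y\ge2)>0$. The limit of
$\theta_k(\{\varphi>u\})$ is therefore $K$ for $z=1$ and strictly greater for
$z\in(0,1)$. By \eqref{flat} and Corollary~\ref{cor3}, no index in the sense of
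Definition~\ref{defA} exists. Thus the dependence on the level cannot be removed from
Theorem~\ref{th3}.
\end{example}

\begin{example}\label{ex2} \textbf{Reflected random walk.}
The state moves from $i$ to $i+1$ with probability $\beta=(1-\sigma)/2$, and to
$\max\{i-1,0\}$ with probability $\alpha=(1+\sigma)/2$. The chain is reversible, with
$\pi(i)$ proportional to $(\beta/\alpha)^i$. Its essential spectrum is
$[-\lambda,\lambda]$, where $\lambda=2\sqrt{\alpha\beta}=\sqrt{1-\sigma^2}$. A
square-integrable eigenfunction with eigenvalue outside this interval is a multiple of
some $z^i$, and the equation at $i=0$ forces $z=1$. So $\lambda_1=\lambda$.

Take $A=\{i=m\}$ with $m>k$, and let $m-d$ be the state at time $-k$. By reversibility,
under $\PP_A$ the variable $d$ is a sum of $k$ independent signs with mean $\sigma$, and
$$
R_k=(\beta/\alpha)^d\,Q^k(m,m-d).
$$
Since $d$ takes $k+1$ values, the last factor exceeds $k^{-2}$ with probability at least
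$1-(k+1)/k^2$. Hence $k^{-1}\ln R_k\to-\sigma\ln(\alpha/\beta)$ in probability,
uniformly in $m>k$. It follows that $h\le\sigma\ln\frac{1+\sigma}{1-\sigma}$, and
equality holds by Theorem~\ref{th5}.
\end{example}

For instance, let $\lambda=0.8$. The general bound is $\mu<1.5625$, while the reversible
one is $\mu<4^{0.6}\approx2.297$. So under binary splitting Theorem~\ref{th3} applies to
every reversible heredity of this strength, but not to every heredity. As $\lambda\to1$,
the reversible bound on $h$ is asymptotic to $4\ln(1/\lambda)$, twice the general one.

\section{Application to Autoregressive Models}\label{sec6}

The next two examples show why no threshold appears in the Gaussian and stable
autoregressions covered by \cite[Section~4]{Leb}: their information rate is infinite.
Theorem~\ref{th3} therefore applies to them for every $\mu$ and every score.

\begin{example} \textbf{Gaussian autoregression.}
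A child of a particle of type $x\in\mathbb R$ has type $rx+\sqrt{1-r^2}\,\eta$, where
$0<r<1$ and $\eta$ is standard normal. Nelson's inequality $\|Qf\|_2\le\|f\|_{1+r^2}$
\cite{Nel} gives, for $k\ge1$,
$$
\EE_AR_k\le\frac{\|Q1_A\|_2^2}{\pi(A)}\le\pi(A)^{(1-r^2)/(1+r^2)}\to0,\quad\pi(A)\to0.
$$
Hence $h=\infty$, and $\theta_k(A)\to1$ by Property~\ref{pr4}. By Corollary~\ref{cor3},
every score, monotone or not, has extremal index one.
\end{example}

\begin{example} \textbf{Stable autoregression.}
Now the child has type $rx+r'\eta$, where $\eta$ is symmetric $\gamma$-stable,
$0<\gamma<2$, and $r,r'>0$ satisfy $r^\gamma+r'^\gamma=1$. Then $\pi$ is the law of
$\eta$. Its density $d$ is positive, continuous and regularly varying at $\pm\infty$. The
conditional density of $X_{-1}$ given $X_0=y$ is
$$
\frac{d(x)\,d((y-rx)/r')}{r'\,d(y)}.
$$
It is bounded away from zero for $|x|\le1$, uniformly in $y$. So the reversed chain
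satisfies Doeblin's condition, and the law of $X_{-k}$ under $\PP_A$ tends to $\pi$ in
total variation, uniformly in $A$. Since $\pi(Q^k1_A>e^{-ak})\le e^{ak}\pi(A)$, we get
$h=\infty$.

For $\varphi(x)=x$ and fixed $k$, a large value of $M_k$ is caused by one large
innovation or by a large initial type. This single large jump principle gives
$$
\theta_k(\{\varphi>u\})\to(1-r^\gamma)\sum_{j=0}^{k-1}\Bigl(\frac{r^\gamma}\mu\Bigr)^j+
\Bigl(\frac{r^\gamma}\mu\Bigr)^k,\quad u\to\infty.
$$
Corollary~\ref{cor3} then returns Lebedev's value
$\theta=(1-r^\gamma)/(1-r^\gamma/\mu)$.
\end{example}

\section{Conclusion}

For Galton--Watson populations without extinction, with finite offspring variance and
regular stationary Markov heredity with an atomless invariant law, a single number $h$
decides whether the maxima of all scores reach the same order of quantiles as maxima of
independent variables. They do so if and only if $\ln\mu<h$. In that case their
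distributions are described by an extremal index, possibly depending on the level, equal
to the reciprocal of the mean cluster size. We have also found the least possible value
of $h$ for a given maximal correlation, both for general and for reversible heredity.

For $\ln\mu\ge h$ we have proved degeneration for some score along some subsequence of
generations. Whether a given score has index zero is decided by Property~\ref{pr4}. The
normalization and the limit law of such degenerate maxima for a general kernel are not
determined here.

\end{document}
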